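# Sharp accuracy of neighboring optimal feedback with terminal constraints *via* time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighboring optimal feedback steers the linearized system exactly to its target, using gains that are unbounded at the final time. We determine how accurately it steers the nonlinear system. The setting is a smooth noise-free problem with fixed final time, affine terminal constraints, coercive second variation, and finite controllability index $k$. Corrections are made on an arbitrary time scale. We bound the terminal error in terms of the last gap of the time scale, provided that one $\Delta$-integral is not too large. Under generic nondegeneracy conditions, which require nonlinear dependence on the control, the bound is sharp among time scales that keep the control deviation within a fixed large multiple of the initial error. For initial errors of size at most $\varepsilon$, the best worst-case terminal error with $N$ corrections then has order $\varepsilon^{2+1/k+\dots+1/k^N}$. With unlimited corrections it has order $\varepsilon^{2+1/(k-1)}$ if $k\ge2$, and it is exponentially small but positive if $k=1$. Under the same conditions, continuous feedback either violates the control bound or does not improve on the open-loop order $\varepsilon^2$. We also give two modifications of the law. One is exact when the endpoint is fixed, and the other attains any prescribed order.

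**Mathematics Subject Classification.** 49K40, 49N35, 34N05, 93C57.

**Keywords and phrases.** Neighboring optimal feedback, terminal constraint, time scale, coercivity, sensitivity analysis, controllability.

## 1. Introduction

We study the family of optimal control problems

$$\text{minimize}\quad J(x,u):=K(x(1))+\int_0^1L(t,x(t),u(t))\,dt \tag{C$_\xi$}$$

over Lipschitz states $x:[0,1]\to\mathbb R^n$ and bounded measurable controls $u:[0,1]\to\mathbb R^m$ satisfying

$$\dot x=f(t,x,u),\qquad x(0)=\xi,\qquad Mx(1)=0. \tag{1.1}$$

Here $M$ is an $r\times n$ matrix of rank $r\ge1$. The variables are deviations from a reference solution. Thus $(0,0)$ solves $(\mathrm C_0)$, and the parameter $\xi$ is an initial error.

The neighboring optimal feedback of Kelley [10] and of Breakwell, Speyer and Bryson [4] avoids solving $(\mathrm C_\xi)$. One observes the state, solves the linear-quadratic accessory problem from that state, and applies the resulting control until the next observation. We allow the observation times to form any time scale, *i.e.*, any closed set $\mathbb T\subseteq[0,1]$. We require $0,1\in\mathbb T$ and call $\mathbb T$ a *schedule*. The choice $\{0,1\}$ is the open-loop first order correction, $[0,1]$ is the classical continuous law, and $[0,1-\delta]\cup\{1\}$ opens the loop shortly before arrival. Finite sets give sampled guidance. With the forward and backward jump operators $\sigma$ and $\rho$ of $\mathbb T$, see [1], we put

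$$\delta(\mathbb T):=1-\rho(1),\qquad I_k(\mathbb T):=\int_0^{\rho(1)}\frac{\Delta t}{(1-\sigma(t))^k}, \tag{1.2}$$

where $I_k(\mathbb T)=\infty$ if $\delta(\mathbb T)=0$.

Šimon Hilscher and Zeidan [18] point out that much of the work that followed [4] is formal. The rigorous sensitivity theory, developed in [13, 14] and on time scales in [18], shows that the *optimal* solution is differentiable with respect to the parameter. This identifies the feedback gains. It does not describe the nonlinear system driven by them, because the terminal constraint makes the gains unbounded as $t\to1$.

This singularity is well known [5], and practical schemes are designed to avoid it, see *e.g.* [15]. Numerical guidance methods are developed in [6, 12]. A scheme that relinearizes at each step of a fixed discretization is analyzed in [7], and the spacing of impulsive corrections under navigation errors is studied in [3]. To our knowledge, it has not been determined whether the classical law brings the nonlinear system to its target, or how close it can come.

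Our first aim is to answer these questions. Let $k$ be the controllability index at the final time and let $|\xi|\le\varepsilon$. If $\varepsilon(1+I_k(\mathbb T))$ is small, then the terminal error is $O(\varepsilon^2\delta(\mathbb T))$ (Thm. 3.2). The main result is a converse, valid under the generic conditions (G1)–(G3) below (Thm. 3.4). A schedule that keeps the control of order $|\xi|$ and improves on the open-loop error must have $\varepsilon I_k(\mathbb T)$ bounded, and its error is at least of order $\varepsilon^2\delta(\mathbb T)$. This gives the exact orders stated in the abstract (Cor. 3.5). The limitation is caused by the nonlinearity alone, without any noise.

Our second aim concerns the continuous law. For a generic system with one input, $n\ge2$ states and a fixed endpoint, the initial errors that it brings to the target within a fixed neighborhood of the reference solution have density zero at the origin (Thm. 4.1). We then show how to overcome the limitation without any knowledge of the nonlinear terms (Thms. 4.3 and 4.4).

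Section 2 contains the assumptions and a dynamic equation for the terminal multiplier. Sections 3 and 4 carry out the two aims, and Section 5 contains concluding comments. The auxiliary statements are proved in Appendix A.

**Remark 1.1.** The state evolves in continuous time. The time scale specifies when the control may be revised, as the second time scale does in [2]. A smooth terminal manifold and regular equality constraints on the control, as in [18], can be reduced to (1.1) by local coordinates. The results then concern the feedback computed in those coordinates.

## 2. Neighboring feedback on time scales

In this section we state the standing assumptions and derive the equations of the closed loop. Let $H:=L+p^Tf$. A hat denotes evaluation along the reference solution, and $\hat f''$ is the second derivative in $(x,u)$. Put $A:=\hat f_x$, $B:=\hat f_u$, $R:=\hat H_{uu}$, and let $\Phi$ be the transition matrix of $A$. Following [17], define

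$$B_0:=B,\qquad B_{j+1}:=AB_j-\dot B_j,\qquad V_j:=\operatorname{Im}\big(MB_0(1),\dots,MB_{j-1}(1)\big),\qquad V_0:=\{0\}.$$

The following assumptions hold throughout the paper.

**(H1)** The functions $f,L,K$ are $C^\infty$ near the reference pair $(0,0)$. This pair is feasible for $(\mathrm C_0)$ and satisfies the weak maximum principle in normal form with an adjoint function $\hat p$.

**(H2)** We have $R(t)>0$ on $[0,1]$, and the second variation is coercive. That is, for some $c>0$,

$$J''(\eta,w):=\tfrac12\eta(1)^T\nabla^2K(0)\,\eta(1)+\tfrac12\int_0^1\begin{pmatrix}\eta\\ w\end{pmatrix}^T\nabla^2_{(x,u)}\hat H\begin{pmatrix}\eta\\ w\end{pmatrix}dt\ \ge\ c\,\|w\|_{L^2}^2$$

whenever $\dot\eta=A\eta+Bw$, $\eta(0)=0$, and $M\eta(1)=0$.

**(H3)** We have $V_k=\mathbb R^r$ for some $k$. The least such $k$ is the *controllability index*.

Write $f=Ax+Bu+g(t,x,u)$. Our results concern trajectories near the reference pair, so we cut off $g$ outside a neighborhood of it. Then $g$ is globally Lipschitz and

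$$|g(t,x,u)|\le C(|x|^2+|u|^2). \tag{2.1}$$

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, never depend on $\mathbb T$, $\xi$, or $\varepsilon$. The symbol $\asymp$ denotes inequalities in both directions up to such constants.

The *accessory problem* from $(t_0,x_0)$ is to minimize $J''$, with the integral taken over $[t_0,1]$, subject to $\dot\eta=A\eta+Bw$, $\eta(t_0)=x_0$, and $M\eta(1)=0$. We denote its solution from $(0,\xi)$ by $(\bar x_\xi,\bar u_\xi)$. The following sensitivity theorem is known, see [13, 14] and [18, Thm. 4.3].

**Proposition 2.1.** *For small $\xi$, problem $(\mathrm C_\xi)$ has a strict weak local minimum $(x^*_\xi,u^*_\xi)$ which, together with its multipliers, depends smoothly on $(t,\xi)$. Moreover, $\|u^*_\xi-\bar u_\xi\|_\infty\le C|\xi|^2$.*

The cited results state $C^1$ dependence. For smooth data their shooting map is smooth, and the same application of the implicit function theorem gives the above form.

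We recall how the accessory problem is solved, see [5, Chaps. 5 and 6]. Adding a large multiple of $|M\eta(1)|^2$ does not change the problem, and it makes $J''$ coercive without the terminal constraint [8]. The Riccati equation of this free endpoint functional therefore has a solution $P$ on $[0,1]$. Put

$$F:=R^{-1}(\hat H_{ux}+B^TP),\qquad \bar A:=A-BF,\qquad \bar B:=BR^{-1/2},$$

and let $\bar\Phi$ be the transition matrix of $\bar A$. The substitution $w=-F\eta+R^{-1/2}v$ turns the dynamics into $\dot\eta=\bar A\eta+\bar Bv$ and the cost into $\frac12x_0^TP(t_0)x_0+\frac12\int|v|^2$.

We use the time to go $\tau=1-t$ and write $x[\tau]:=x(1-\tau)$, and similarly for other functions of $t$. Define

$$\Psi(\tau):=M\bar\Phi(1,1-\tau),\qquad \beta(\tau):=\Psi(\tau)\bar B[\tau],\qquad G(\tau):=\int_0^\tau\beta\beta^T\,ds.$$

For the accessory problem from $(1-\tau,x_0)$, the terminal constraint reads $\Psi(\tau)x_0+\int_0^\tau\beta v\,ds=0$. The matrix $G(\tau)$ is invertible by Lemma 2.3 below, so the solution is

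$$v(s)=\beta(s)^T\nu,\qquad \nu=-G(\tau)^{-1}\Psi(\tau)x_0. \tag{2.2}$$

**Definition 2.2.** For $t\in[0,1)$ let $t^\circ:=\max(\mathbb T\cap[0,t])$. Let $(\eta(t),u(t))$ be the value at $t$ of the solution of the accessory problem from $(t^\circ,x(t^\circ))$. The *closed loop on $\mathbb T$* is the system $\dot x=f(t,x,u)$, $x(0)=\xi$, with this control.

On each $[0,t_1]$ with $t_1<1$ this is a Volterra equation with a Lipschitz right-hand side. Hence it has a unique solution on $[0,1)$. If $u$ is bounded, then $x(1)$ exists, and we call $y:=Mx(1)$ the *miss*.

The first lemma describes $G$ near $\tau=0$. Estimates of this kind are classical, see [16].

**Lemma 2.3.** *After an invertible linear change of the rows of $M$, we may identify $\mathbb R^r$ with a product $U_1\times\dots\times U_k$ of subspaces of $\mathbb R^m$, in such a way that $V_{k-1}$ consists of the vectors whose last block is zero. With $D_\tau(b_1,\dots,b_k):=(b_1,\tau b_2,\dots,\tau^{k-1}b_k)$ and some $\tau_0>0$, the following statements hold.*

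(i) *The $j$-th block of $\beta(s)$ is $O(s^{j-1})$. For $\vartheta,\tau\in[0,1]$,*
$$\beta(\vartheta\tau)^T\nu=\sum_{j=1}^k\vartheta^{j-1}(D_\tau\nu)_j+O(\tau|D_\tau\nu|).$$

(ii) *$G(\tau)=\tau D_\tau\hat G(\tau)D_\tau$, where $\hat G$ is continuous and positive definite on $[0,1]$, and $\hat G(\tau)=\hat G(0)+O(\tau)$.*

(iii) *$\int_{\tau/2}^\tau|\beta(s)^T\nu|^2ds\ge c\,\tau|D_\tau\nu|^2$ for $0<\tau\le\tau_0$.*

(iv) *For $0<\tau\le s\le1$ and $b\in\mathbb R^r$,*
$$D_\tau G(s)^{-1}b=s^{-k}\big\{D_{\tau/s}\hat G(0)^{-1}(0,\dots,0,b_k)+O(s|b|)\big\}.$$
*In particular, $|D_\tau G(s)^{-1}|\le Cs^{-k}$.*

Changing the rows of $M$ does not affect the closed loop, so we use these coordinates from now on. Let $S:=\{1-t:t\in\mathbb T\}$ and

$$s_+:=\min(S\cap[s,1]),\qquad s_-:=\max(S\cap[0,s]).$$

Thus $s_+$ is the most recent observation and $s_-$ is the next one. With $\delta=\delta(\mathbb T)$, formula (1.2) becomes

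$$I_k(\mathbb T)=\int_\delta^1s_-^{-k}\,ds\ \ge\ \int_\delta^1s^{-k}\,ds. \tag{2.3}$$

Along the closed loop we define

$$\zeta(\tau):=\Psi(\tau)x[\tau],\quad \nu(\tau):=-G(\tau_+)^{-1}\zeta(\tau_+),\quad v(\tau):=\beta(\tau)^T\nu(\tau),\quad z(\tau):=D_\tau\nu(\tau),$$

$$d(s):=\Psi(s_-)\,\Phi(1-s_-,1-s)\,g[s]=(M+O(s))\,g[s].$$

These definitions and Lemma 2.3(ii) give

$$u=-F\eta+R^{-1/2}v,\qquad |x[\tau]-\eta[\tau]|\le C\int_\tau^{\tau_+}|g[s]|\,ds, \tag{2.4}$$

$$\zeta'=-\beta R^{1/2}(u+Fx)-\Psi g, \tag{2.5}$$

$$|z(\tau)|\asymp\sum_{j=1}^k\tau^{-j}|\zeta_j(\tau)|\quad\text{for }\tau\in S\setminus\{0\},\qquad |z(\tau)|\le|z(\tau_+)|\quad\text{for all }\tau>0. \tag{2.6}$$

For a linear system the multiplier $\nu$ is constant. In general it obeys a dynamic equation on the time scale, which we state in integral form.

**Lemma 2.4.** *For every gap $(s',s'')$ of $S$ we have*

$$\zeta(s')=-G(s')\nu(s'')+\int_{s'}^{s''}d(s)\,ds. \tag{2.7}$$

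*In particular, $y=\int_0^\delta d(s)\,ds$ when $\delta>0$. For all $\tau\in(0,1]$,*

$$\nu(\tau)=\nu(1)-\int_{\tau_+}^1G(s_-)^{-1}d(s)\,ds, \tag{2.8}$$

$$|z(\tau)-D_\tau\nu(1)|+|(x-\bar x_\xi)[\tau]|+|(u-\bar u_\xi)[\tau]|\le C\int_{\tau_+}^1s_-^{-k}|g[s]|\,ds+C\int_\tau^{\tau_+}|g[s]|\,ds. \tag{2.9}$$

## 3. Sharp accuracy *via* the schedule integral

In this section we prove the main result. By Proposition 2.1 the optimal control is $O(|\xi|)$, and we ask the same of the feedback.

**Definition 3.1.** A schedule $\mathbb T$ is *$(\Lambda,\varepsilon)$-admissible* if the closed loop satisfies $|u(t)|\le\Lambda|\xi|$ for all $t\in[0,1)$ and all $|\xi|\le\varepsilon$. Its *worst miss* is then $\mathcal M(\mathbb T,\varepsilon):=\sup_{|\xi|\le\varepsilon}|y|$.

**Theorem 3.2** (Upper bound). *Assume* (H1)–(H3). *There exist $c_0,\Lambda_0,C>0$ such that every schedule with $\varepsilon(1+I_k(\mathbb T))\le c_0$ is $(\Lambda_0,\varepsilon)$-admissible. Moreover, for $|\xi|\le\varepsilon$,*

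$$\|u-u^*_\xi\|_\infty\le C|\xi|^2(1+I_k(\mathbb T)),\qquad |y|\le C|\xi|^2\delta(\mathbb T).$$

*Proof.* Put $W(s):=s_-^{-k}$ for $s\ge\delta$ and $W(s):=1$ for $s<\delta$, and let

$$Y(\tau):=|\xi|+\int_\tau^1W(s)\,|g[s]|\,ds.$$

By (2.9) we have $|x|+|u|\le CY$, so (2.1) gives $-Y'\le CWY^2$. Since $\int_0^1W\le1+I_k(\mathbb T)$, it follows that $Y\le2|\xi|$ when $c_0$ is small. Hence the schedule is admissible and $|g|\le C|\xi|^2$. Using (2.9) again,

$$|z(\tau)-D_\tau\nu(1)|+|(u-\bar u_\xi)[\tau]|\le C|\xi|^2(1+I_k(\mathbb T)). \tag{3.1}$$

Proposition 2.1 and the formula for $y$ in Lemma 2.4 complete the proof. ∎

For the converse the nonlinearity must actually be present. Let $U\subseteq\mathbb R^m$ be the orthogonal complement of $\{w:MB_{k-1}(1)w\in V_{k-1}\}$ with respect to $R(1)$. For $t_0\in[0,1)$ define

$$Q_{t_0}(\xi):=\frac12\int_{t_0}^1M\Phi(1,t)\,\hat f''(t)\big((\bar x_\xi,\bar u_\xi),(\bar x_\xi,\bar u_\xi)\big)\,dt.$$

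This is the quadratic part of the miss when the last correction is made at $t_0$. We use the following conditions.

**(G1)** $\dim V_{k-1}=(k-1)m$. Consequently $k=\lceil r/m\rceil$.

**(G2)** $M\hat f_{uu}(1)(w,w)\notin V_{k-1}$ for every nonzero $w\in U$.

**(G3)** For every $t_0\in[0,1)$ there is $\xi$ with $Q_{t_0}(\xi)\notin V_{k-1}$.

The matrices $B_j(1)$ can be prescribed freely through the derivatives of $B$. Hence (H3) and (G1) hold for an open dense set of jets of $(A,B)$ at $t=1$. The other two conditions are generic in the following sense.

**Proposition 3.3.** *Assume* (G1) *and $n\ge2$. Add to $f$ a quadratic map $\phi(t,\cdot)$ of $(x,u)$ with smooth coefficients, and subtract $\hat p^T\phi$ from $L$, so that the accessory problem is unchanged. Then* (G2) *and* (G3) *hold for an open dense set of $\phi$ in the $C^\infty$ topology.*

**Theorem 3.4** (Lower bound). *Assume* (H1)–(H3) *and* (G1)–(G3). *For every $\Lambda>0$ there exist $c,C,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $\mathbb T$ is $(\Lambda,\varepsilon)$-admissible, then either $\mathcal M(\mathbb T,\varepsilon)\ge c\,\varepsilon^2$, or*

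$$\varepsilon I_k(\mathbb T)\le C\qquad\text{and}\qquad\mathcal M(\mathbb T,\varepsilon)\ge c\,\varepsilon^2\delta(\mathbb T).$$

In particular, the continuous law is either not admissible or misses by at least $c\varepsilon^2$, which is the order already attained by $\mathbb T=\{0,1\}$. The same is true of every schedule that accumulates at $t=1$.

Fix $\Lambda\ge\Lambda_0$. Let $\mathcal M_\infty(\varepsilon)$ be the infimum of $\mathcal M(\mathbb T,\varepsilon)$ over all $(\Lambda,\varepsilon)$-admissible schedules. Let $\mathcal M_N(\varepsilon)$ be the infimum over those with at most $N$ points in $(0,1)$.

**Corollary 3.5** (Best possible accuracy). *Under the assumptions of Theorem 3.4, for each fixed $N$ and $\varepsilon\to0$,*

$$\mathcal M_N(\varepsilon)\asymp\varepsilon^{\,2+\frac1k+\dots+\frac1{k^N}}.$$

*Furthermore,*

$$\mathcal M_\infty(\varepsilon)\asymp\varepsilon^{\,2+\frac1{k-1}}\quad\text{if }k\ge2,\qquad\qquad\log\frac1{\mathcal M_\infty(\varepsilon)}\asymp\frac1\varepsilon\quad\text{if }k=1.$$

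Theorem 3.4 cannot be obtained from an expansion in $\varepsilon$, because $\Lambda$ is arbitrary and the nonlinear drift of the control may be as large as the control itself. We instead find a direction in which the drift reinforces itself on every schedule. It is provided by the next lemma, whose last part uses the eigenvector argument for quadratic maps from [9]. For $v\in\mathbb R^m$ let $q(v)\in U_k$ be the last block of

$$\tfrac12M\hat f_{uu}(1)\big(R(1)^{-1/2}v,\,R(1)^{-1/2}v\big).$$

**Lemma 3.6.** *Assume* (G1). *After decreasing $\tau_0$, the following statements hold.*

(i) *There are numbers $h_1,\dots,h_k$ with $h_1\ne0$ and $h_k>0$ such that $\hat G(0)^{-1}(0,\dots,0,b)=(h_1b,\dots,h_kb)$ for all $b\in U_k$.*

(ii) *For $\tau\in S\cap(0,\tau_0]$,*
$$\tau^{-k}|\zeta_k(\tau)|\le C\Big(|v(\tau)|+\sum_{j<k}\tau^{-j}|\zeta_j(\tau)|\Big).$$

(iii) *If* (G2) *holds, then there is a unit vector $e\in U_k$ with $q(e)=\lambda e$ and $\lambda h_1<0$. There is also $\xi_0\ne0$ for which $\bar x_{\xi_0}(1)=0$ and the multiplier in* (2.2) *equals $(e,0,\dots,0)$.*

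*Proof of Theorem 3.4.* Let $\mathbb T$ be admissible. Then $|x|+|\eta|+|u|+|v|\le C|\xi|$ and $|g|+|d|\le C|\xi|^2$ for $|\xi|\le\varepsilon$. A small number $\tau_1\in(0,\tau_0]$ will be fixed in Step 4. Unprimed constants may depend on $\Lambda$ but not on $\tau_1$, while primed constants may depend on both.

**Step 1.** We bound $z$ in terms of the miss. Integrating (2.5) from $\zeta(0)=y$ gives $|\zeta_j(\tau)|\le|y|+C\tau^j|\xi|+C\tau|\xi|^2$. We use this for $j<k$, and Lemma 3.6(ii) for $j=k$. By (2.6),

$$|z(\tau)|\le C|\xi|+C\tau^{1-k}\big(|y|+\tau|\xi|^2\big),\qquad\tau\in S\cap(0,\tau_0]. \tag{3.2}$$

**Step 2.** Let $s_0:=(\tau_1)_-$. We show that there are $c',C'>0$ such that, for small $\varepsilon$,

$$\mathcal M(\mathbb T,\varepsilon)<c'\varepsilon^2\quad\Longrightarrow\quad\varepsilon\le C's_0^k. \tag{3.3}$$

It suffices to treat $s_0<\tau_2$, where $\tau_2\in(0,\tau_1)$ is a small constant depending on $\tau_1$. Then $(s_0,\bar s)$ is a gap of $S$, where $\bar s:=(\tau_1)_+$. Let $|\xi|=\varepsilon$. By (2.9), the pair $(x,u)$ differs from $(\bar x_\xi,\bar u_\xi)$ on this gap by at most $C'\varepsilon^2$. Therefore

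$$\Big|\int_{s_0}^{\bar s}d(s)\,ds-Q_{1-\bar s}(\xi)\Big|\le C'\varepsilon^2(\varepsilon+s_0).$$

By (G3) and the compactness of $[0,1-\tau_1]$, there is $c'\in(0,1]$, independent of $\bar s$, such that the last block of $Q_{1-\bar s}(\xi)$ has norm at least $2c'\varepsilon^2$ for some $|\xi|=\varepsilon$. For this $\xi$, and for small $\varepsilon$ and $\tau_2$, formula (2.7) yields

$$|\zeta_k(s_0)|\ge c'\varepsilon^2-C's_0^k\,\varepsilon.$$

If $s_0=0$, this contradicts the assumption in (3.3). If $s_0>0$, then (2.6) and (3.2) give $|\zeta_k(s_0)|\le Cs_0^k\varepsilon+Cs_0\varepsilon^2$. For small $\tau_2$ the two estimates imply (3.3).

**Step 3.** We now follow the closed loop from $\xi=\alpha\xi_0$, where $\alpha>0$ and $|\xi|\le\varepsilon$. We assume that

$$\alpha\le\tau_1s_0^k,\qquad|y|\le\tau_1\alpha^2. \tag{3.4}$$

These conditions will be arranged in Step 5. By (2.9) at $s_0$, together with $\bar x_\xi(1)=0$ and $|\dot x|\le C\alpha$, we have

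$$z(s_0)=(\alpha e,0,\dots,0)+O(\tau_1\alpha),\qquad|x[s]|+|\eta[s]|\le C\tau_1\alpha\quad\text{for }0<s\le s_0.$$

Consequently, on $(0,s_0]$,

$$|d|\le C(|v|^2+\tau_1\alpha^2),\qquad d_k=q(v)+O(\tau_1\alpha^2). \tag{3.5}$$

For $0<\tau\le s_0$, equation (2.8) and Lemmas 2.3(iv) and 3.6(i) give

$$z_j(\tau)=\Big(\frac\tau{s_0}\Big)^{j-1}z_j(s_0)-\int_{\tau_+}^{s_0}s_-^{-k}\Big\{h_j\Big(\frac\tau{s_-}\Big)^{j-1}d_k(s)+O(\tau_1\alpha^2)\Big\}\,ds. \tag{3.6}$$

Put

$$\theta(\tau):=\alpha\int_{\tau_+}^{s_0}s_-^{-k}\,ds.$$

Since $s_-\le s$, we have $\alpha\tau_+^{1-k}\le1+(k-1)\theta(\tau)$. Thus (2.6), (3.2) and (3.4) imply

$$|z(\tau)|\le C\alpha\big(1+\tau_1\theta(\tau)\big),\qquad0<\tau\le s_0. \tag{3.7}$$

Let $\Theta\ge1$ be a number to be determined in Step 4, independently of $\tau_1$, and put $\Theta_1:=(1+2^k)\Theta$. The unprimed constants do not depend on $\Theta$. We take $\tau_1$ small in terms of $\Theta$, and in particular $\tau_1\Theta_1\le1$. Call $\tau\in(0,s_0]$ *regular* if $\theta(\tau)\le\Theta_1$. The regular points form an interval with right endpoint $s_0$.

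Let $\perp$ denote the component orthogonal to $e$, taken in each block. At regular points we have $|z|\le C\alpha$. Hence Lemma 2.3(i), (3.5) and $q(e)=\lambda e$ give

$$|v^\perp|\le C(|z^\perp|+\tau_1\alpha),\qquad\big|d_k-\lambda|v|^2e\big|\le C\alpha(|z^\perp|+\tau_1\alpha).$$

By (3.6), the function $\psi:=|z^\perp|+\tau_1\alpha$ therefore satisfies

$$\psi(\tau)\le C\tau_1\alpha+C\int_{\tau_+}^{s_0}\alpha s_-^{-k}\,\psi(s)\,ds$$

at regular points. Gronwall's inequality yields $\psi\le C\tau_1\alpha\exp(C\Theta_1)$. Thus, at regular points,

$$\big|d_k-\lambda|v|^2e\big|\le\gamma\alpha^2,\qquad\text{where }\gamma:=C\tau_1\exp(C\Theta_1)\ge\tau_1. \tag{3.8}$$

We insert (3.8) into the first block of (3.6) and use $\lambda h_1<0$. Whenever all points of $(\tau_+,s_0]$ are regular, we obtain

$$e^Tz_1(\tau)\ge\alpha+|\lambda h_1|\int_{\tau_+}^{s_0}s_-^{-k}|v(s)|^2\,ds-C\gamma\alpha\big(1+\theta(\tau)\big). \tag{3.9}$$

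For small $\tau_1$ it follows that

$$|z(\tau)|\ge\alpha/2\quad\text{at every regular point.} \tag{3.10}$$

**Step 4.** We prove that all points of $(0,s_0]$ are regular. Define $s_{i+1}:=(s_i/2)_-$ as long as $s_i>0$. If $s_{i+1}>0$, put

$$\theta_i:=\alpha s_i\,s_{i+1}^{-k},\qquad X_i:=\frac1\alpha\int_{s_{i+1}}^{s_i}s_-^{-k}|v|^2\,ds,\qquad\Sigma_i:=\theta_0+\dots+\theta_i.$$

Set $\theta_{-1}:=1$ and $\Sigma_{-1}:=0$. Then $\alpha s_i^{1-k}\le\theta_{i-1}$ and $\theta(s_i)\le\Sigma_{i-1}$.

We show by induction that $\Sigma_l\le\Theta$. Suppose that $s_l>0$ and $\Sigma_{l-1}\le\Theta$. Every $\tau>s_{l+1}$ has $\tau_+\ge s_l/2$, and hence

$$\theta(\tau)\le\Sigma_{l-1}+2^k\alpha s_l^{1-k}\le\Theta_1,\qquad s_{l+1}<\tau\le s_0. \tag{3.11}$$

So these points are regular. Assume that $s_{l+1}>0$ and let $i\le l$. Call $i$ *long* if $s_{i+1}\le s_i/4$, and *short* otherwise.

If $i$ is long, then on $(s_i/4,s_i/2]$ the multiplier $\nu$ is constant and $s_-=s_{i+1}$. Lemma 2.3(iii) and (3.10) give

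$$X_i\ge c\,\theta_i. \tag{3.12}$$

If $i$ is short, then

$$\theta_i\le4^k\alpha s_i^{1-k}\le4^k\theta_{i-1}\le4^k\Theta. \tag{3.13}$$

By (2.8) and (3.5), for $s\in[s_i/2,s_i]$ we have $|D_{s_i}(\nu(s)-\nu(s_i))|\le C\alpha(X_i+\tau_1\theta_i)$. Applying Lemma 2.3(iii) to the vector $\nu(s_i)$, we get

$$\frac\alpha2\le|z(s_i)|\le C\Big(\frac1{s_i}\int_{s_i/2}^{s_i}|v|^2ds\Big)^{1/2}+C\alpha(X_i+\tau_1\theta_i)\le C\alpha\Big(\sqrt{X_i/\theta_i}+X_i+\tau_1\Theta\Big).$$

For small $\tau_1$ this implies

$$X_i\ge c\min\{\theta_i,1\}. \tag{3.14}$$

Comparing (3.7) and (3.9) at $\tau=s_{l+1}$, we find

$$\sum_{i\le l}X_i\le C+C\gamma(1+\Theta+\theta_l).$$

Take $\tau_1$ so small that $\gamma\Theta$ is below a small unprimed constant. The term $C\gamma\theta_l$ is then bounded by (3.13) if $l$ is short, and it is absorbed by (3.12) if $l$ is long. Therefore

$$\sum_{i\le l,\ i\text{ long}}\theta_i+\sum_{i\le l,\ i\text{ short}}\min\{\theta_i,1\}\le Z,$$

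where $Z\ge1$ depends neither on $\Theta$ nor on $\tau_1$.

In particular, at most $Z$ indices have $\theta_i>1$. Going back from such an index, we reach within $Z$ steps an index $j$ that is long or has $\theta_j\le1$. In either case $\theta_j\le Z$. By (3.13), every $\theta_i$ with $i\le l$ is thus at most $4^{kZ}Z$, and so

$$\Sigma_l\le Z+4^{kZ}Z^2.$$

We take the right-hand side as $\Theta$ and then fix $\tau_1$. This closes the induction.

Since $\theta_i\ge\alpha$, the sequence $s_i$ reaches zero after finitely many steps. Hence $\delta=\delta(\mathbb T)>0$, and (3.11) shows that all of $(0,s_0]$ is regular. It follows that

$$\alpha I_k(\mathbb T)\le1+\Theta_1. \tag{3.15}$$

On the last gap $\nu$ is constant. By Lemma 2.4, (3.8), (3.10) and Lemma 2.3(iii),

$$|y|\ge|\lambda|\int_0^\delta|v|^2\,ds-\gamma\alpha^2\delta\ge c\,\alpha^2\delta, \tag{3.16}$$

where the required smallness of $\gamma$ is included in the choice of $\tau_1$.

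**Step 5.** Take $c',C'$ from (3.3), and put $\kappa:=\min\{1/|\xi_0|,\ \tau_1/C'\}$ and $\alpha:=\kappa\varepsilon$. If $\mathcal M(\mathbb T,\varepsilon)\ge\min\{c',\tau_1\kappa^2\}\,\varepsilon^2$, then the first alternative of the theorem holds. Otherwise (3.3) gives (3.4), and the second alternative follows from (3.15) and (3.16). ∎

*Proof of Corollary 3.5.* The lower bounds for $\mathcal M_\infty$ follow from Theorem 3.4 and (2.3). For the upper bounds we apply Theorem 3.2 to $[0,1-\delta]\cup\{1\}$. We take $\delta=C\varepsilon^{1/(k-1)}$ with large $C$ if $k\ge2$, and $\delta=\exp(-c_0/(2\varepsilon))$ if $k=1$.

Consider next corrections at times to go $1=\ell_0>\ell_1>\dots>\ell_N>0$. Then

$$I_k(\mathbb T)=\sum_{j=1}^N\frac{\ell_{j-1}-\ell_j}{\ell_j^k},\qquad\delta(\mathbb T)=\ell_N.$$

Put $a_j:=1/k+\dots+1/k^j$, so that $a_j=(1+a_{j-1})/k>a_{j-1}$. If $\varepsilon I_k(\mathbb T)\le C$, then for each $j$ either $\ell_j\ge\ell_{j-1}/2$ or $\ell_j^k\ge c\,\varepsilon\ell_{j-1}$. By induction, $\ell_j\ge c\,\varepsilon^{a_j}$. This proves the lower bound, also for fewer than $N$ corrections. The upper bound follows from Theorem 3.2 with

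$$\ell_j:=\big(2Nc_0^{-1}\varepsilon\,\ell_{j-1}\big)^{1/k}.\qquad∎$$

**Remark 3.7.** Condition (G2) excludes control-affine systems. It can be weakened if the feedback is required to stay close to the optimal control. Assume (G1), (G3), and that for some $\xi_0$ the last block $b$ of $\frac12M\hat f''(1)$, evaluated twice at $(\bar x_{\xi_0}(1),\bar u_{\xi_0}(1))$, is nonzero. This allows control-affine systems when $r<n$.

Then there is $\gamma_0>0$ such that the conclusion of Theorem 3.4 holds for all schedules satisfying $\|u-u^*_\xi\|_\infty\le\gamma_0|\xi|$ for $|\xi|\le\varepsilon$. Indeed, Steps 1 and 2 and formulas (3.6) and (3.7) do not use (G2). Under (3.4) we now have $d_k=\alpha^2(b+O(\gamma_0+\tau_1))$ on $(0,s_0]$. Hence (3.6) gives $|z_1(\tau)|\ge c\alpha\theta(\tau)-C\alpha$, and (3.7) bounds $\theta$ for small $\tau_1$. This yields (3.15) with another constant, while Lemma 2.4 gives $|y|\ge c\alpha^2\delta$. Step 5 is unchanged.

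**Example 3.8.** A vehicle moves in the plane at unit speed and must reach a prescribed point at time $1$. Its reference heading at time $t$ is $t$, and $u$ is the deviation from this heading. Thus

$$f(t,x,u)=\begin{pmatrix}\cos(t+u)-\cos t\\ \sin(t+u)-\sin t\end{pmatrix},\qquad L=\tfrac12u^2,\qquad K=0,\qquad M=I.$$

Here $\hat p=0$, $R=1$, $B_0=(-\sin t,\cos t)^T$, and $B_1=-\hat f_{uu}=(\cos t,\sin t)^T$. So (H1)–(H3), (G1) and (G2) hold with $k=2$. The component of $Q_{t_0}(\xi)$ orthogonal to $V_1$ is

$$-\frac12\int_{t_0}^1\cos(1-t)\,\bar u_\xi(t)^2\,dt,$$

which is negative for $\xi\ne0$. This gives (G3).

The best admissible accuracy is therefore of order $\varepsilon^{3-2^{-N}}$ with $N$ corrections, and of order $\varepsilon^3$ with arbitrarily many. A uniform schedule with step $h\le1/2$ has $I_2\asymp1/h$. Its worst miss has order $\varepsilon^2h$ for $h\ge C\varepsilon$. For $h\le c\varepsilon$ it is either not admissible or misses by at least $c\varepsilon^2$.

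## 4. Continuous feedback and its modifications

For a system with one input and a fixed endpoint, the failure of the continuous law does not depend on the bound $\Lambda|\xi|$. It also affects most initial errors.

**Theorem 4.1** (Failure of the continuous law). *Let $m=1$, $r=n\ge2$, and $\mathbb T=[0,1]$. Assume* (H1)–(H3), (G1) *and* (G2). *There exist $\varrho,C>0$ such that, if $|\xi|\le\varrho$ and the closed loop satisfies $\|u\|_\infty\le\varrho$ and $x(1)=0$, then*

$$|\bar u_\xi(1)|\le C|\xi|^{5/4}.$$

*The linear functional $\xi\mapsto\bar u_\xi(1)$ is not zero. Hence these initial errors occupy a fraction $O(\varepsilon^{1/4})$ of the ball $|\xi|\le\varepsilon$.*

*Proof.* Here $k=n$, all blocks are scalar, $\eta=x$, and $q(v)=q_0v^2$ with $q_0\ne0$. We choose first a small $\tau_1\le\tau_0$ and then a small $\varrho$, and work on $(0,\tau_1]$. Put

$$E(\tau):=\int_0^\tau v^2\,ds,\qquad W(\tau):=\tau^{1-2k}E(\tau).$$

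**Step 1.** We show that $W$ is bounded. Since $x(1)=0$, Gronwall's inequality gives $|x[\tau]|^2\le C\tau E(\tau)$. Taylor's formula gives

$$|d|\le C(v^2+|x|^2),\qquad d_k/q_0\ge\tfrac34v^2-C|x|^2. \tag{4.1}$$

By (2.5) we have $\zeta(\tau)=-\int_0^\tau(\beta v+d)\,ds$. Therefore

$$|\zeta_j|\le C\big(\tau^{j-1/2}E^{1/2}+E\big),\qquad|\zeta_k|\ge cE-C\tau^{k-1/2}E^{1/2}.$$

From (2.6) and Lemma 3.6(ii) we obtain, for small $\tau_1$,

$$|z|\le C\tau^{k-1}(W^{1/2}+W),\qquad|v|\ge\tau^{k-1}(cW-CW^{1/2}). \tag{4.2}$$

Now $\tau W'=\tau^{2-2k}v^2-(2k-1)W$. By (4.2) there is $W_0>0$ such that $W'>0$ wherever $W\ge W_0$. For small $\varrho$ we have $W(\tau_1)\le C\varrho^2\tau_1^{2-2k}<W_0$. Hence $W<W_0$ on $(0,\tau_1]$. In particular, $\nu_k=\tau^{1-k}z_k$ is bounded.

**Step 2.** We show that $W\le C|\xi|$. By (2.8), (4.1), and Lemmas 2.3(iv) and 3.6(i),

$$\nu_k'/q_0\ge c\,\tau^{1-2k}v^2-C\tau W. \tag{4.3}$$

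Since $\nu_k$ and $W$ are bounded, the integral $E_*:=\int_0^{\tau_1}s^{1-2k}v^2\,ds$ is finite. Moreover,

$$W(\tau)\le\int_0^\tau s^{1-2k}v^2\,ds\le E_*.$$

Thus $W(\tau)\to0$ as $\tau\to0$, and $\nu_k(\tau)\to0$ by (4.2). Integration of (4.3) now gives $|\nu_k(\tau_1)/q_0|\ge(c-C\tau_1^2)E_*$. We fix $\tau_1$ so that this coefficient is positive, and from here on constants may depend on $\tau_1$.

Up to time $1-\tau$, the closed loop coincides with the one on $[0,1-\tau]\cup\{1\}$. So (3.1) gives $|\nu_k(\tau_1)|\le C|\xi|$. Hence $W\le E_*\le C|\xi|$.

**Step 3.** For $\xi\ne0$ choose $\tau$ with $\tau^{k-1}=|\xi|^{3/4}$. By (4.2) and Step 2 we have $|\nu_1(\tau)|\le C|\xi|^{5/4}$. Since $|\xi|\tau^{1-k}=|\xi|^{1/4}$ is small, (3.1) also gives

$$|\nu_1(\tau)-\nu_1(1)|\le C|\xi|^2\tau^{1-k}=C|\xi|^{5/4}.$$

Finally, $\bar u_\xi(1)=R(1)^{-1/2}\nu_1(1)$, and the map $\xi\mapsto\nu(1)$ is an isomorphism. ∎

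**Remark 4.2.** Some nondegeneracy condition is necessary. Suppose that $r=n$ and $g=B\tilde g$ with $|\tilde g|\le C|x|(|x|+|u|)$. This is the case for fully actuated mechanical systems whose controls are the forces. On $\mathbb T=[0,1]$ we have $|x[s]|\le Cs|z(s)|$ and $|u[s]|\le C|z(s)|$, and hence

$$|D_\tau G(s)^{-1}d(s)|\le Cs^{-1}|\tilde g[s]|\le C|z(s)|^2,\qquad\tau\le s.$$

As in the proof of Theorem 3.2, it follows for small $\xi$ that $x(1)=0$ and $\|u-u^*_\xi\|_\infty\le C|\xi|^2$. For this class the classical law is therefore correct.

The next two theorems need only (H1)–(H3), and their feedback laws use only the coefficients of the accessory problem. The first law makes the control vanish at the final time. Weighting by a power of the time to go is a familiar device in guidance [11] and in prescribed-time control [19]. We show how late it may be introduced and bound its cost.

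For $0<\delta\le1/2$ put

$$\omega(\tau):=\min\{1,\tau/\delta\}^k,\qquad G_\omega(\tau):=\int_0^\tau\omega\,\beta\beta^T\,ds.$$

Let $\Xi(\delta):=\delta^{1-k}$ if $k\ge2$, and $\Xi(\delta):=\log(1/\delta)$ if $k=1$.

**Theorem 4.3** (Exact arrival). *Assume* (H1)–(H3) *and $r=n$. There exist $c,C>0$, independent of $\delta$, such that for $|\xi|\,\Xi(\delta)\le c$ the continuously applied linear feedback*

$$u=-Fx-\omega R^{-1/2}\beta^TG_\omega^{-1}\Psi x$$

*steers the nonlinear system to $x(1)=0$, with*

$$\|u\|_\infty\le C|\xi|,\qquad|J(x,u)-J(x^*_\xi,u^*_\xi)|\le C\big(\delta|\xi|^2+|\xi|^4\big).$$

*Thus, for small $\varepsilon$, one choice of $\delta$ serves all $|\xi|\le\varepsilon$. The loss of cost is then $O(\varepsilon^{2+1/(k-1)})$ if $k\ge2$, and $O(\varepsilon^4)$ if $k=1$.*

*Proof.* We have $\omega(s)\ge2^{-k}\omega(\tau)$ on $[\tau/2,\tau]$. By Lemma 2.3(ii) and (iii), $G_\omega(\tau)\asymp\omega(\tau)\,\tau D_\tau^2$ as quadratic forms, uniformly in $\delta$. For $\tau>\tau_0$ the lower bound follows by integrating over $[\tau_0/2,\tau_0]$.

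Put $\nu_\omega:=-G_\omega^{-1}\zeta$, $z:=D_\tau\nu_\omega$, and $v:=\omega\beta^T\nu_\omega$. By (2.5), $\nu_\omega'=G_\omega^{-1}\Psi g$. Since $\Psi$ is invertible, we have $|x|\le C\omega\tau|z|$ and $|u|\le C\omega|z|$. Hence

$$|z(\tau)-D_\tau\nu_\omega(1)|\le C\int_\tau^1\omega(s)\,s^{-k}|z(s)|^2\,ds.$$

As $\int_0^1\omega s^{-k}ds\le C\,\Xi(\delta)$, the argument of Theorem 3.2 gives $|z|\le C|\xi|$. This proves the control bound and $x(1)=0$.

Let $\bar v$ be the function (2.2) for the accessory problem from $(0,\xi)$. Since $G_\omega(1)=G(1)+O(\delta)$,

$$|v(\tau)-\bar v(\tau)|\le C|\xi|\big(1-\omega(\tau)+\delta\big)+C|\xi|^2\int_\tau^1\omega s^{-k}\,ds.$$

The last integral is at most $C\max\{\tau,\delta\}^{1-k}$ if $k\ge2$, and at most $\log(1/\tau)$ if $k=1$. For $k\ge2$ we have $|\xi|^4\delta^{3-2k}\le C\delta|\xi|^2$. In both cases, therefore, $\|v-\bar v\|_{L^2}^2\le C(\delta|\xi|^2+|\xi|^4)$.

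The state equation and Proposition 2.1 give the same bound for $\|u-u^*_\xi\|_{L^2}^2$. Both pairs are feasible for $(\mathrm C_\xi)$. Expanding the Lagrange functional at the extremal $(x^*_\xi,u^*_\xi)$, where its first variation vanishes, bounds the difference of the costs by $C\|u-u^*_\xi\|_{L^2}^2$. ∎

The second law allows any $r$. It estimates the miss from several past observations, whereas Definition 2.2 uses only the latest one.

**Theorem 4.4** (Arbitrary order with memory). *Assume* (H1)–(H3), *and fix $p\ge1$ and $a\in(0,1)$. For each small $\varepsilon$ there is a causal control law, linear in a number of state observations that does not depend on $\varepsilon$, such that for $|\xi|\le\varepsilon$,*

$$|Mx(1)|\le C\varepsilon^p|\xi|,\qquad\|u-u^*_\xi\|_\infty\le C\varepsilon^{1-a}|\xi|.$$

*Proof.* Put $\ell_j:=2^{-j}\varepsilon^{a/(2k-1)}$ and fix an integer $n_0\ge p(2k-1)/a$. We construct controls $u_j$, starting from $u_0:=\bar u_\xi$. Let $x_j$ be the state generated by $u_j$, and let $y_j:=Mx_j(1)$.

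Observe $Mx_j$ at $n_0$ distinct points of $[1-\ell_j,1-\ell_{j+1}]$. Let $\tilde y_j$ be the value at $t=1$ of the interpolating polynomial. Let $w_j$ vanish before $1-\ell_{j+1}$. From that time on, let it be the control of the linearized system, started at zero, that corresponds to

$$v=-\beta^TG(\ell_{j+1})^{-1}\tilde y_j.$$

This control produces $M\eta(1)=-\tilde y_j$. Put $u_{j+1}:=u_j+w_j$.

By Lemma 2.3(ii), $w_j$ and its derivatives up to order $n_0$ are $O(\varepsilon^{-a}|\tilde y_j|)$ on $[1-\ell_{j+1},1]$. Suppose that $u_j=O(|\xi|)$, that its derivatives up to order $n_0$ are $O(|\xi|)$ on $[1-\ell_j,1]$, and that $|y_j|\le C\varepsilon|\xi|$. This is true for $j=0$. The interpolation remainder gives

$$|\tilde y_j-y_j|\le C\ell_j^{n_0}|\xi|\le C\varepsilon^p|\xi|.$$

Thus $w_j$ and its derivatives are $O(\varepsilon^{1-a}|\xi|)$. The derivative of $g$ is $O(|\xi|)$ along these trajectories, so

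$$|y_{j+1}|\le|y_j-\tilde y_j|+C|\xi|\,\|w_j\|_\infty\le C\varepsilon^p|\xi|+C\varepsilon^{1-a}|y_j|.$$

The induction hypotheses therefore persist. After $\lceil p/(1-a)\rceil$ steps we obtain the bound on the miss. The bound on the control follows from Proposition 2.1. ∎

## 5. Conclusions

Coercivity and controllability make the optimal solution depend smoothly on the initial state. They do not ensure that the associated linear feedback reaches the terminal constraint. Under (G1)–(G3), and with the control kept proportional to the initial error, the accuracy of this feedback is governed by two quantities attached to the time scale of corrections. The last gap determines the miss, and the integral $I_k$ determines how large an initial error can be tolerated. Making the gap small forces the integral to be large, which produces the orders in Corollary 3.5.

These limits belong to the classical law. They can be passed by weighting the gains when the endpoint is fixed, or by using past observations.

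We have not treated inequality constraints, free final time, or measurement noise. For control-affine systems the lower bound is proved only in the form given in Remark 3.7. When their endpoint is fixed, the sharp accuracy remains open outside the class of Remark 4.2.

## A. Proofs of auxiliary results

*Proof of Lemma 2.3.* We have $\beta^{(j)}(0)=M\bar B_j(1)$, where $\bar B_j$ is formed from $(\bar A,\bar B)$ as $B_j$ is from $(A,B)$. By induction,

$$\bar B_j=B_jR^{-1/2}+\sum_{i<j}B_iC_{ij}$$

with smooth matrices $C_{ij}$. Let $\Gamma_j$ be the coefficient of $s^{j-1}$ in the Taylor expansion of $\beta(s)$. Then $V_j=V_{j-1}+\operatorname{Im}\Gamma_j$. Put

$$U_j:=\{v:\Gamma_jv\in V_{j-1}\}^\perp,$$

and let $\Pi_j$ be the orthogonal projection onto $U_j$. Note that $U_k=R(1)^{1/2}U$.

The map $(b_1,\dots,b_k)\mapsto\sum_j\Gamma_jb_j$ is an isomorphism of $U_1\times\dots\times U_k$ onto $\mathbb R^r$. In these coordinates, the $j$-th block of $\Gamma_jv$ is $\Pi_jv$ and the later blocks vanish. So the $j$-th block of $\beta(s)$ is $s^{j-1}\Pi_j+O(s^j)$, which proves (i).

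Integration gives the expansion in (ii), with

$$b^T\hat G(0)\,b=\int_0^1\Big|\sum_j\vartheta^{j-1}b_j\Big|^2d\vartheta. \tag{A.1}$$

This form is positive definite. Since $G$ is nondecreasing, $\hat G$ is positive definite on all of $[0,1]$. The form remains positive definite when the integral is taken over $[1/2,1]$, which gives (iii). Part (iv) follows from the identity

$$D_\tau G(s)^{-1}=D_{\tau/s}\,\hat G(s)^{-1}s^{-1}D_s^{-1}.\qquad∎$$

*Proof of Lemma 2.4.* On a gap $(s',s'')$ the predicted state satisfies $\Psi(s)\eta[s]=-G(s)\nu(s'')$. The difference $x-\eta$ starts at zero and solves $\frac d{dt}(x-\eta)=A(x-\eta)+g$. Variation of constants and the limit $s\downarrow s'$ give (2.7).

The function $\tilde\nu:=-G^{-1}\zeta$ is locally Lipschitz on $(0,1]$ and agrees with $\nu$ on $S\setminus\{0\}$. At the points of $S$ we have $\eta=x$. Hence (2.5) gives $\tilde\nu'=G^{-1}d$ almost everywhere on $S$. Across a gap with $s'>0$, formula (2.7) gives

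$$\tilde\nu(s'')-\tilde\nu(s')=\int_{s'}^{s''}G(s_-)^{-1}d(s)\,ds.$$

Adding these contributions, which is justified by absolute continuity, we obtain (2.8).

Let $Y_0(\tau)$ be the sum of the two integrals in (2.9). It increases as $\tau$ decreases. By (2.8) and Lemma 2.3(i) and (iv), both $|z-D_\tau\nu(1)|$ and $|v-\beta^T\nu(1)|$ are at most $CY_0$. By (2.4), so is $|x-\eta|$. Finally,

$$\frac d{dt}(x-\bar x_\xi)=\bar A(x-\bar x_\xi)+\bar B\big(v-\beta^T\nu(1)\big)+BF(x-\eta)+g.$$

Variation of constants and (2.4) give the remaining estimates in (2.9). ∎

*Proof of Lemma 3.6.* Condition (G1) means that $U_j=\mathbb R^m$ for $j<k$. Let $\pi(\vartheta)=\sum_{j=1}^kh_j\vartheta^{j-1}$ be determined by

$$\int_0^1\vartheta^{j-1}\pi\,d\vartheta=0\quad\text{for }j<k,\qquad\int_0^1\vartheta^{k-1}\pi\,d\vartheta=1.$$

Then (A.1) gives the formula in (i). The polynomial $\pi$ is a multiple of the Legendre polynomial of degree $k-1$ on $[0,1]$, so all its zeros lie in $(0,1)$. Hence $h_1=\pi(0)\ne0$ and $\pi(1)\ne0$. Also $h_k=\int_0^1\pi^2\,d\vartheta>0$.

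For $\tau\in S\setminus\{0\}$, Lemma 2.3 now gives

$$v(\tau)=-\pi(1)\,\tau^{-k}\zeta_k(\tau)+O\Big(\tau^{1-k}|\zeta_k(\tau)|+\sum_{j<k}\tau^{-j}|\zeta_j(\tau)|\Big).$$

This proves (ii) for small $\tau_0$.

By (G2), the map $q/|q|$ is a smooth even map of the unit sphere of $U_k$ into itself. It has a fixed point. This is clear if $\dim U_k=1$. Otherwise its degree is even, because preimages of a regular value occur in pairs, whereas a map without fixed points is homotopic to the antipodal map and has degree $\pm1$. Thus $q(e)=\lambda e$ for a unit vector $e$ and some $\lambda\ne0$. Replacing $e$ by $-e$ changes the sign of $\lambda$, so we can arrange $\lambda h_1<0$.

Put $\nu^0:=(e,0,\dots,0)$. Solve $\dot\eta=\bar A\eta+\bar B\,\beta(1-t)^T\nu^0$ with $\eta(1)=0$, and set $\xi_0:=\eta(0)$. Then $\Psi(1)\xi_0=-G(1)\nu^0\ne0$. By (2.2), $\xi_0$ has the properties stated in (iii). ∎

*Proof of Proposition 3.3.* Condition (G2) says that the quadratic map $q:U_k\to U_k$ has no nonzero root. This is an open condition. It is dense because $\phi$ can change $q$ arbitrarily, and the condition holds whenever the resultant of the components of $q$ is nonzero.

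Assume (G2). The last block of $Q_{t_0}/(1-t_0)$ extends continuously to $t_0=1$, where its value at $\xi_0$ is $q(e)\ne0$. By compactness of $[0,1]$, conditions (G2) and (G3) together are open. Moreover, (G3) holds for $t_0$ in some interval $[t_1,1)$, and this persists under small perturbations.

To prove density, write $\bar x_\xi(t)=X(t)\xi$. For $t<1$ the matrix $X(t)$ is invertible, because it is a fundamental matrix of the linear system under continuous feedback. Choose $\chi\in C_c^\infty(t_1,1)$ with integral one, and $b\in\mathbb R^n$ with $Mb\notin V_{k-1}$. For a quadratic form $\mathcal S$ on $\mathbb R^n$, add to $f$ the term

$$\chi(t)\,\mathcal S\big(X(t)^{-1}x\big)\,\Phi(t,1)\,b.$$

For $t_0\le t_1$ this adds $\mathcal S(\xi)Mb$ to $Q_{t_0}(\xi)$. The forms $\mathcal S$ for which (G3) then fails at some $t_0\le t_1$ lie on a smooth curve in a space of dimension $n(n+1)/2\ge3$. Hence there are arbitrarily small forms $\mathcal S$ for which (G3) holds. ∎
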